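# A Square-Root Law for Score Transfer and Synthetic Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The deep bootstrap of Chang, Jiao, Kang and Shi draws synthetic observations from a fitted diffusion model. Its analysis rests on an inequality that converts a uniform relative error between two densities into an error between their smoothed scores, at the cost of a factor equal to the dimension. We ask which property of the support determines the best such factor. For every star-shaped support, the answer is the square root of the minimax denoising risk, measured in units of the noise variance, up to universal constants. The same square root governs how much synthetic data can pass for real. We prove that the smallest total variation error with which $n$ observations can be turned into $n+m$ is of order $\min\{1,m\sqrt{R_n/n}\}$, where $R_n$ is the minimax squared risk. This holds for every nondegenerate star-shaped class of Gaussian means, of bounded regression functions, or of conditional densities bounded above and below. For arbitrary classes of large enough risk, both laws hold up to a constant-factor change in the noise level or the sample size. Matching bounds on the amount of synthetic data were previously available for finite-dimensional models, product models and individual examples.

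**KEY WORDS**: Diffusion model, Relative Fisher information, Sample amplification, Le Cam distance, Minimax risk.

## 1 Introduction

Generative models are increasingly used as a source of data for statistical inference (Tran et al., 2026). In the deep bootstrap of Chang et al. (2026), a conditional diffusion model is fitted to regression data and then supplies new responses. The fitted law converges at the minimax rate, up to logarithmic factors, even though the target density jumps at the boundary of its support.

The boundary is handled by a *relative-Fisher transfer* inequality. Let $P,Q$ be laws on $\mathbb R^d$, and let $p_\sigma,q_\sigma$ be their densities after convolution with $\mathcal N(0,\sigma^2\mathbf I_d)$. If $|dQ/dP-1|\le\varepsilon\le1/2$, the argument of Chang et al. (2026) gives

$$
\sigma^2 I(p_\sigma\|q_\sigma)\lesssim d\,\varepsilon^2,
\qquad I(p\|q):=\int p\,\|\nabla\log p-\nabla\log q\|^2 .\tag{1}
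$$

This argument uses nothing about the support except the ambient dimension. On average over noise levels even the dimension is irrelevant, because de Bruijn's identity gives $\int\sigma^2I(p_\sigma\|q_\sigma)\,d\log\sigma\le \mathrm{KL}(P\|Q)\lesssim\varepsilon^2$. We therefore ask:

*For laws carried by a given set, what is the best factor in (1) at a given noise level?*

This question is closely tied to synthetic data. The left side of (1) is the speed at which the ability to distinguish $P$ from $Q$ changes with the noise level. In a Gaussian experiment, lowering the noise is the same as adding observations. Hence, if $n$ observations can be passed off as $n+m$, no such ability can grow quickly between the two sample sizes, and the factor in (1) must be small. We show that this connection is tight, and we determine both quantities.

### 1.1 Contributions

Our contributions are as follows.

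- We show that the best factor in (1) on a star-shaped set is of order $\sqrt{\mathsf D}$, where $\mathsf D\le d$ is the minimax denoising risk divided by $\sigma^2$ (Theorem 3.3). The upper bound also holds for each individual target, with its Bayes risk in place of the minimax risk (Theorem 3.2).
- We turn an arbitrary denoiser into a flow that enlarges a Gaussian sample. Its total variation error is controlled by the squared risk of the denoiser alone, with no assumption on its derivatives or on the parameter set (Theorem 3.4).
- We prove a lower bound for enlarging a sample that needs no product structure (Theorem 3.5). It yields the exact order of the optimal error in three families of models, without logarithmic factors (Theorem 3.6). About $\sqrt{n/R_n}$ synthetic observations can be hidden among $n$ real ones. A much larger number is detected with probability close to one, however it is generated.

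### 1.2 Related Work

We review earlier work on scores and on additional observations, and then credit the tools we use.

**Stability of Scores.** Inequality (1) is due to Chang et al. (2026). Azangulov et al. (2024) bound the time-integrated score error by a Wasserstein distance. Jiang and Zhang (2009) and Saha and Guntuboyina (2020) bound a regularized score error by the Hellinger distance between the smoothed laws. Wibisono (2025) shows that relative Fisher information can increase along the heat flow, so pointwise bounds do not follow from integrated ones by monotonicity. In coding theory, Loyka et al. (2010) bound the slope of the decoding error by a multiple of $\sqrt d$, and Tillich and Zémor (2004) prove sharp decoding thresholds. These two results foreshadow the square root, but they do not identify the factor for a given support.

**Additional Observations.** Le Cam (1974) asked how much information $m$ further observations contain, and obtained a bound of order $\sqrt{m/n}$ under a dimensionality condition. Helgeland (1982) and Mammen (1986) obtained the order $m/n$ in finite-dimensional models, and Low and Zhou (2007) considered smooth densities. Axelrod et al. (2020) introduced the generative formulation, called sample amplification; see Feldman et al. (2026) for a recent application.

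The closest work is Axelrod et al. (2024). They prove an upper bound in terms of the $\chi^2$ estimation risk, a lower bound for product models, and matching bounds in several further examples, including sparse Gaussian means. Algorithm 2 and its error bound are theirs. Our lower bound shows that their procedure is optimal throughout the density and regression models below. In Gaussian location models the $\chi^2$ loss is exponential in the squared error, and Algorithm 1 removes this limitation.

**Tools.** Algorithm 1 is a probability flow (Song et al., 2021), and we control its error through the continuity equation, as in Huang et al. (2025). We use the second-order Stein formula (Bellec and Zhang, 2021), the local packing method (Le Cam, 1973; Birgé, 1983), the construction of proper scoring rules from convex functions (Savage, 1971), and Shannon's random coding. Concentration of the information density is a standard route to coding converses; see Polyanskiy and Verdú (2014).

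### 1.3 Preliminary

**Notations.** Throughout, $Z$ and $Z'$ are independent standard Gaussian vectors. We write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $H^2\le\mathrm{KL}\le\chi^2$. A set is *$r$-separated* if its distinct points are at distance at least $r$. It is *star-shaped* if it contains the segments joining one of its points, the center, to all the others. Convex sets and cones are star-shaped. Constants in $\lesssim$ and $\asymp$ depend only on the bound $K$ in Assumption 3.1, and they are universal in statements about the transfer constant and Gaussian location models.

**Definition 1.1 (Transfer constant).** For a Borel set $S\subset\mathbb R^d$, $\sigma>0$ and $0<\varepsilon\le1/2$, let

$$
\Lambda_\varepsilon(S,\sigma):=\sup\Big\{\frac{\sigma^2I(p_\sigma\|q_\sigma)}{\varepsilon^2}:\ P(S)=1,\ Q\ll P,\ \Big|\frac{dQ}{dP}-1\Big|\le\varepsilon\Big\}.
$$

**Definition 1.2 (Denoising dimension).** Let

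$$
\mathsf D(S,\sigma):=\sigma^{-2}\inf_{\hat u}\sup_{u\in S}\mathbb E\|\hat u(u+\sigma Z)-u\|^2 .
$$

For $U\sim P$, let $\mathrm{mmse}_P(t):=\inf_{\hat u}\mathbb E\|\hat u(U+\sqrt tZ)-U\|^2$.

A *denoiser* is a measurable map $\hat u$ for which $\hat u(y)-y$ is bounded. Both infima may be restricted to denoisers. Indeed, projecting $\hat u(Y)$ onto the ball of radius $\varrho$ around $Y$ raises the risk at $u$ by at most $4\mathbb E[\|Y-u\|^2;\|Y-u\|>\varrho]$, which tends to zero uniformly in $u$.

**Definition 1.3 (Amplification error).** For a model $\{P_\theta:\theta\in\Theta\}$, let

$$
\Delta(n,m):=\inf_{\mathcal T}\sup_{\theta\in\Theta}\mathrm{TV}\big(\mathcal TP_\theta^{\otimes n},P_\theta^{\otimes(n+m)}\big),
$$

where $\mathcal T$ ranges over Markov kernels. This is the Le Cam distance between the experiments with $n$ and $n+m$ observations. The kernel may alter the original data.

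### 1.4 Outlines

Section 2 describes two procedures for enlarging a sample. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. All proofs are in the Appendix.

## 2 Method

### 2.1 Flow of a Smoothed Denoiser

Let $O_1,\dots,O_n$ be independent with law $\mathcal N(\theta,\mathbf I_d)$. By sufficiency, enlarging the sample amounts to transforming $\mathcal N(\theta,t_0\mathbf I_d)$ into $\mathcal N(\theta,t_1\mathbf I_d)$, where $t_0=1/n$ and $t_1=1/(n+m)$. The flow $\dot y=(y-\theta)/(2t)$ does this exactly, but it requires $\theta$.

If we replace $\theta$ by an estimate, the error involves the Jacobian of the estimator, which its risk does not control. We therefore take a denoiser designed for twice the noise variance and average it over the missing noise:

$$
g_t(y):=\mathbb E\,\hat u\big(y+\sqrt{2t_0-t}\,Z'\big),\qquad t_1\le t\le t_0.\tag{2}
$$

**Algorithm 1 (Amplification by a smoothed denoiser).**

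1. **Input:** $O_1,\dots,O_n$, an integer $m$, and a denoiser $\hat u$.
2. Starting from $y_{t_0}=n^{-1}\sum_iO_i$, solve $\dot y_t=(y_t-g_t(y_t))/(2t)$ down to $t_1$.
3. Draw independent standard Gaussian vectors $Z_1,\dots,Z_{n+m}$, with average $\bar Z$.
4. **Output:** $y_{t_1}+Z_i-\bar Z$ for $i=1,\dots,n+m$.

### 2.2 Bootstrap with Random Insertion

For covariate–response pairs we use the learn-and-shuffle procedure of Axelrod et al. (2024). Its synthetic responses are generated as in the deep bootstrap, but at fresh covariates.

**Algorithm 2 (Amplification by a fitted conditional law).**

1. **Input:** $n\ge2$ pairs $(X_i,Y_i)$, an integer $m$, and the covariate law $P_X$.
2. Fit a conditional law, with parameter $\hat\theta$, on the first $\lfloor n/2\rfloor$ pairs.
3. Repeat $m$ times: draw $X\sim P_X$, draw $Y$ from the fitted law at $X$, and insert $(X,Y)$ at a uniformly random position after the first $\lfloor n/2\rfloor$ pairs.
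4. **Output:** the resulting $n+m$ pairs.

## 3 Theory

Section 3.1 determines the transfer constant. Section 3.2 determines the amplification error.

### 3.1 Optimal Relative-Fisher Transfer

The following lemma explains the choice (2).

**Lemma 3.1 (Smoothed Denoiser).** *Let $\hat u$ be a denoiser, let $t'\ge t>0$, and put $g(y)=\mathbb E\hat u(y+\sqrt{t'}Z')$. For $u\in\mathbb R^d$, define*

$$
\delta_u(y):=t^{-1}\langle g(y)-u,\,y-u\rangle-\operatorname{div}g(y).
$$

*If $Y\sim\mathcal N(u,t\mathbf I_d)$, then $\mathbb E\delta_u(Y)=0$ and*

$$
\mathbb E\delta_u(Y)^2\le t^{-1}\,\mathbb E\|\hat u(u+\sqrt{t+t'}Z)-u\|^2 .
$$

**Theorem 3.2 (Transfer for a Given Target).** *Let $Q\ll P$ be laws on $\mathbb R^d$ with $|dQ/dP-1|\le\varepsilon\le1/2$. For every $\sigma>0$,*

$$
\sigma^2I(p_\sigma\|q_\sigma)\le4\varepsilon^2\sqrt{\mathrm{mmse}_P(2\sigma^2)/\sigma^2}.
$$

**Theorem 3.3 (Optimal Transfer Constant).** *There are universal constants $c,C,A>0$ such that the following statements hold for all $0<\varepsilon\le1/2$.*

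*(i) If $S$ is star-shaped and $\sigma\le\operatorname{diam}S$, then*

$$
c\sqrt{\mathsf D(S,\sigma)}\le\Lambda_\varepsilon(S,\sigma)\le C\sqrt{\mathsf D(S,\sigma)}.
$$

*(ii) For every $S$ and $\sigma$, we have $\Lambda_\varepsilon(S,\sigma)\le4\sqrt{2\mathsf D(S,\sqrt2\sigma)}$. If $\mathsf D(S,\sigma/\sqrt A)\ge C$, we also have $\Lambda_\varepsilon(S,\sigma)\ge c\sqrt{\mathsf D(S,\sigma/\sqrt A)}$.*

**Remark 3.1.** In the lower bound, $P$ is a weighted random code in $S$, and $Q$ changes its weights with random signs. The weights are chosen so that the codewords reach their decoding thresholds together, at the prescribed noise level.

### 3.2 Optimal Amount of Synthetic Data

We treat three families of models.

**Assumption 3.1 (Models).** Fix $K\ge1$ and a known covariate law $P_X$. One of the following holds.

- **(G)** $P_\theta=\mathcal N(\theta,\mathbf I_d)$ and $\Theta\subset\mathbb R^d$, with the Euclidean norm.
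- **(D)** $X\sim P_X$, and $Y$ has conditional density $\theta(\cdot|X)$ with respect to the uniform law on $[-1,1]^{d_{\mathcal Y}}$, where $K^{-1}\le\theta\le K$. The norm is that of $L^2(P_X\otimes\mathrm{Unif})$.
- **(R)** $X\sim P_X$ and $Y=\theta(X)+\epsilon$, where $\epsilon\sim\mathcal N(0,1)$ is independent of $X$ and $|\theta|\le K$. The norm is that of $L^2(P_X)$.

In each case, $R_n:=\inf_{\hat\theta}\sup_{\theta\in\Theta}\mathbb E_\theta\|\hat\theta-\theta\|^2$ is the minimax risk from $n$ observations.

**Remark 3.2.** Model (D) is the bounded-density assumption of Chang et al. (2026), without their smoothness assumption. Model (R) has the noise used in their experiments. In (D) and (R), we project estimators onto the closed convex set of all parameters satisfying the stated constraints. This does not increase the risk.

**Theorem 3.4 (Errors of the Algorithms).** *In model (G), the total variation error of Algorithm 1 at any $\theta\in\mathbb R^d$ is at most*

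$$
\tfrac12\big(\sqrt{n+m}-\sqrt n\big)\Big(\mathbb E\big\|\hat u\big(\theta+\sqrt{2/n}\,Z\big)-\theta\big\|^2\Big)^{1/2}.
$$

*In models (D) and (R), the error of Algorithm 2 at $\theta$ is $\lesssim m\,(\mathbb E_\theta\|\hat\theta-\theta\|^2/n)^{1/2}$.*

The next result does not require Assumption 3.1.

**Theorem 3.5 (General Lower Bound).** *Suppose that a model contains a finite family $\{P_\theta:\theta\in V\}$ such that, for some $r>0$, $\kappa\ge1$ and all distinct $\theta,\vartheta\in V$,*

$$
\chi^2(P_\theta\|P_\vartheta)\le\kappa r^2,\qquad H^2(P_\theta,P_\vartheta)\ge r^2/\kappa.\tag{3}
$$

*Let $s$ be the largest probability of identifying a uniformly drawn $\theta\in V$ from $2n$ observations, and let $1\le m\le n$. If $s\le3/4$, then*

$$
\Delta(n,m)\ge\frac{mr^2}{960\kappa\,\big(2+4\sqrt{\kappa nr^2}+\kappa mr^2\big)}.\tag{4}
$$

*Moreover, with $C_\kappa$ depending only on $\kappa$,*

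$$
\Delta(n,m)\ge1-2s-C_\kappa\frac{1+nr^2}{(mr^2)^2}.\tag{5}
$$

**Remark 3.3.** Each observation raises the log-posterior of the true parameter by about $r^2$. Given that parameter, the log-posterior fluctuates by only $r\sqrt n$. The proof constructs a bounded proper scoring rule that detects this drift, even for $m=1$.

Combining the two theorems gives our main result on synthetic data.

**Theorem 3.6 (Square-Root Law).** *Suppose that Assumption 3.1 holds, $n\ge2$ and $1\le m\le n$. There are constants $c,C>0$ and an integer $A$, universal in (G) and depending only on $K$ otherwise, with the following properties.*

*(i) Let $\Theta$ be star-shaped with $n(\operatorname{diam}\Theta)^2\ge1$, and put $\tau=m\sqrt{R_n/n}$. Then*

$$
c\min\{1,\tau\}\le\Delta(n,m)\le C\tau,\qquad \Delta(n,m)\ge1-C\tau^{-2}.\tag{6}
$$

*(ii) Let $\Theta$ be arbitrary. The upper bound in (6) holds with $R_{\lfloor n/2\rfloor}$ in place of $R_n$. Both lower bounds hold with $R_{An}$ in place of $R_n$, provided that $nR_{An}\ge C$.*

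**Remark 3.4.** Under (i), $\Delta(n,m)\to0$ if and only if $\tau\to0$, and $\Delta(n,m)\to1$ whenever $\tau\to\infty$. In model (G) we have $nR_n=\mathsf D(\Theta,n^{-1/2})$. Theorems 3.3 and 3.6 therefore identify the critical number of synthetic observations as

$$
\sqrt{n/R_n}\ \asymp\ \frac{n}{\Lambda_\varepsilon(\Theta,n^{-1/2})},
$$

the sample size divided by the transfer constant.

## 4 Examples

Any known minimax rate can be inserted into Theorems 3.3 and 3.6. The following sets are star-shaped, and their risks are classical (Donoho and Johnstone, 1994; Birgé and Massart, 2001; Tsybakov, 2009; Candès and Plan, 2011).

| Set $S$ | Range of $\sigma$ | Order of $\mathsf D(S,\sigma)$ |
|---|---|---|
| Cube $[-1,1]^d$ | $\sigma\le\sqrt d$ | $d\min\{1,\sigma^{-2}\}$ |
| $k$-sparse vectors | all | $k\log(ed/k)$ |
| $a\times b$ matrices of rank at most $k\le\min\{a,b\}$ | all | $k(a+b)$ |
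| Unit $\ell_1$ ball | $d^{-1}\le\sigma\le(\log ed)^{-1/2}$ | $\sigma^{-1}\sqrt{\log(ed\sigma)}$ |
| Ellipsoid $\sum_jj^{2\beta}u_j^2\le1$, $\beta$ fixed | $d^{-\beta-1/2}\le\sigma\le1$ | $\sigma^{-2/(2\beta+1)}$ |

In each row, the transfer constant has order $\sqrt{\mathsf D}$. With $\sigma=n^{-1/2}$, the critical number of synthetic observations has order $n/\sqrt{\mathsf D}$. The sparse row recovers a result of Axelrod et al. (2024).

**Variance-Preserving Diffusion.** Chang et al. (2026) use the process $(1-t)U+\sigma_tZ$ with $\sigma_t^2=t(2-t)$. After rescaling, this corresponds to $\sigma=\sigma_t/(1-t)$. Over all laws on the cube, the optimal replacement for their factor $d$ is thus of order $(1-t)\sqrt d$, whenever this quantity is at least one.

**Hölder Conditional Densities.** The nondegenerate $\beta$-Hölder class of Chang et al. (2026) is convex. For fixed class parameters and a uniform design, $R_n$ has order $n^{-2\beta/(d_{\mathcal X}+d_{\mathcal Y}+2\beta)}$. The critical number of synthetic pairs is therefore of order

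$$
n^{\frac12+\frac{\beta}{d_{\mathcal X}+d_{\mathcal Y}+2\beta}} .
$$

**Compositional Regression.** The compositional classes of Schmidt-Hieber (2020) need not be star-shaped. Whenever their minimax risk is $n^{-\gamma}$ up to logarithmic factors, with $\gamma<1$, Theorem 3.6(ii) gives the critical number $n^{(1+\gamma)/2}$ up to logarithmic factors.

## 5 Conclusion

The square root of the minimax risk determines both the stability of smoothed scores and the amount of synthetic data that can be added undetected. Our bounds give orders, not sharp constants, and for sets that are not star-shaped they compare noise levels differing by a constant factor. The extremal laws in Theorem 3.3 are atomic, so the transfer constant can be smaller under a fixed two-sided density bound. Finally, models (D) and (R) assume a known covariate law and bounded parameters. A characterization of $\Delta(n,m)$ for general classes of densities that may vanish remains open.

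## Appendix

Section A proves the upper bounds. Section B constructs the finite families used in the lower bounds. Section C proves the lower bounds for amplification, and Section D proves the lower bound for the transfer constant.

## A Upper Bounds

In models (D) and (R), any two parameters satisfying the constraints of Assumption 3.1 obey

$$
\|\theta-\vartheta\|^2\lesssim H^2(P_\theta,P_\vartheta)\le\chi^2(P_\theta\|P_\vartheta)\lesssim\|\theta-\vartheta\|^2.\tag{7}
$$

In (D) this follows from the density bounds. In (R) it follows from $H^2=2\mathbb E[1-e^{-(\theta-\vartheta)^2(X)/8}]$ and $\chi^2=\mathbb E[e^{(\theta-\vartheta)^2(X)}-1]$.

*Proof of Lemma 3.1.* The map $g(y)-y$ is the Gaussian convolution of a bounded map. It is therefore bounded, with bounded derivatives of all orders. For bounded smooth $\varphi$ with $\mathbb E\|\nabla\varphi(Y)\|^2<\infty$, Gaussian integration by parts gives

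$$
\mathbb E\langle\nabla\varphi(Y),g(Y)-u\rangle=\mathbb E[\varphi(Y)\delta_u(Y)].\tag{8}
$$

Taking $\varphi=1$ shows that $\mathbb E\delta_u(Y)=0$.

The second-order Stein formula (Bellec and Zhang, 2021) states that every Lipschitz map $F:\mathbb R^d\to\mathbb R^d$ satisfies

$$
\mathbb E\big(\langle Z,F(Z)\rangle-\operatorname{div}F(Z)\big)^2=\mathbb E\|F(Z)\|^2+\mathbb E\operatorname{tr}\big[(\nabla F(Z))^2\big].
$$

With $F(z)=t^{-1/2}(g(u+\sqrt tz)-u)$, this yields

$$
\mathbb E\delta_u(Y)^2\le t^{-1}\mathbb E\|g(Y)-u\|^2+\mathbb E\|\nabla g(Y)\|_{\mathrm F}^2.
$$

Next, $\partial_jg_i(y)=(t')^{-1/2}\,\mathbb E[(\hat u_i(y+\sqrt{t'}Z')-g_i(y))Z'_j]$. The variables $Z'_j$ are orthonormal, so Bessel's inequality and $t'\ge t$ give

$$
\|\nabla g(y)\|_{\mathrm F}^2\le t^{-1}\,\mathbb E\|\hat u(y+\sqrt{t'}Z')-g(y)\|^2.
$$

The two terms are thus bounded by $t^{-1}$ times the squared bias and the variance of $\hat u(Y+\sqrt{t'}Z')$ given $Y$. Adding them proves the lemma. ∎

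*Proof of Theorem 3.2.* Write $dQ/dP=1+\varepsilon w$ with $|w|\le1$. Put $t=\sigma^2$, $Y=U+\sigma Z$ with $U\sim P$, and $\bar w(y)=\mathbb E[w(U)\mid Y=y]$. Bayes' formula gives $q_\sigma/p_\sigma=1+\varepsilon\bar w$. Consequently,

$$
I(p_\sigma\|q_\sigma)=\varepsilon^2\,\mathbb E\frac{\|\nabla\bar w(Y)\|^2}{(1+\varepsilon\bar w(Y))^2},
\qquad t\nabla\bar w(y)=\operatorname{Cov}(w(U),U\mid Y=y).\tag{9}
$$

In particular, $\mathbb E\|\nabla\bar w(Y)\|^2\le d/t<\infty$.

Take $g$ from Lemma 3.1 with $t'=t$, and let $\varphi_u(y)=\frac12(w(u)-\bar w(y))^2\in[0,2]$. Since $\mathbb E[w(U)-\bar w(Y)\mid Y]=0$, we have

$$
\begin{aligned}
t\,\mathbb E\|\nabla\bar w(Y)\|^2
&=\mathbb E\big[(w(U)-\bar w(Y))\langle\nabla\bar w(Y),U-g(Y)\rangle\big]\\
&=\mathbb E\langle\nabla\varphi_U(Y),g(Y)-U\rangle\\
&=\mathbb E[(\varphi_U(Y)-1)\,\delta_U(Y)].
\end{aligned}
$$

The last step applies (8) conditionally on $U$. As $|\varphi_U-1|\le1$, Lemma 3.1 bounds the result by $(t^{-1}\mathbb E\|\hat u(U+\sqrt{2t}Z)-U\|^2)^{1/2}$. Take the infimum over denoisers and use $1+\varepsilon\bar w\ge1/2$ in (9). ∎

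*Proof of Theorem 3.4.* Consider Algorithm 1. The field $v_t(y)=(y-g_t(y))/(2t)$ is smooth and bounded, with bounded spatial derivatives, for $t\in[t_1,t_0]$. Let $\Xi_t$ be its flow from time $t$ to time $t_1$. For a smooth compactly supported $\psi$ with $|\psi|\le1$, the function $\psi_t=\psi\circ\Xi_t$ satisfies $\partial_t\psi_t=-\langle v_t,\nabla\psi_t\rangle$.

Put $Y_t=\theta+\sqrt tZ$, so that $\dot Y_t=(Y_t-\theta)/(2t)$. By (8),

$$
\frac d{dt}\mathbb E\psi_t(Y_t)=\frac1{2t}\mathbb E\langle\nabla\psi_t(Y_t),g_t(Y_t)-\theta\rangle=\frac1{2t}\mathbb E[\psi_t(Y_t)\delta_\theta(Y_t)].
$$

Lemma 3.1 applies with $t'=2t_0-t\ge t$. It bounds the absolute value of this derivative by $\frac12t^{-3/2}\sqrt{\mathcal R}$, where $\mathcal R$ is the risk in the statement. Integration gives

$$
|\mathbb E\psi(\Xi_{t_0}(Y_{t_0}))-\mathbb E\psi(Y_{t_1})|\le(\sqrt{n+m}-\sqrt n)\sqrt{\mathcal R}.
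$$

Total variation is half the supremum over $\psi$. Steps 3 and 4 map $\mathcal N(\theta,t_1\mathbf I_d)$ exactly to $P_\theta^{\otimes(n+m)}$, so the first claim follows.

For Algorithm 2, condition on the training half and put $Q=P_{\hat\theta}$. Inserting one draw from $Q$ among $j$ genuine observations produces the density $(j+1)^{-1}\sum_i(dQ/dP_\theta)(o_i)$ with respect to $P_\theta^{\otimes(j+1)}$. The resulting error is at most $\frac12\sqrt{\chi^2(Q\|P_\theta)/(j+1)}$. By data processing and the triangle inequality, the errors of the $m$ insertions add. Each has $j\ge n/2$, so (7) and Jensen's inequality finish the proof. ∎

## B Hard Families

### B.1 Fluctuations of the log-posterior

Let $V$ satisfy (3), and draw $\theta$ uniformly from $V$. Let $\pi_k$ be the posterior after $k$ observations, and put

$$
\bar P_k:=\sum_{\vartheta\in V}\pi_k(\vartheta)P_\vartheta,\qquad\ell_k:=\log\pi_k(\theta),\qquad B:=nr^2.
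$$

The laws in $V$ are mutually absolutely continuous, so $\ell_k$ is finite almost surely. A subscript $\theta$ on an expectation denotes conditioning on $\theta$.

**Lemma B.1.** *For all $k\ge0$ and $\theta\in V$,*

$$
\mathbb E_\theta\ell_{k+1}-\mathbb E_\theta\ell_k=\mathbb E_\theta\mathrm{KL}(P_\theta\|\bar P_k)\le\kappa r^2,\qquad\operatorname{Var}_\theta\ell_k\le k\kappa r^2.\tag{10}
$$

*If $\log|V|\ge(2\kappa+2)B$, then $s\le(2\kappa+1)/B$.*

*Proof.* Let $\bar P$ be any mixture of the laws in $V$. By convexity, $\chi^2(P_\theta\|\bar P)\le\kappa r^2$. This bounds $\mathrm{KL}(P_\theta\|\bar P)$. It also bounds $\int\log^2(dP_\theta/d\bar P)\,dP_\theta$, because $\log^2z\le(z-1)^2/z$. Bayes' formula gives $\ell_{k+1}-\ell_k=\log(dP_\theta/d\bar P_k)(O_{k+1})$, which proves the first claim.

Let $\ell_k^{(i)}$ be the log-posterior computed without $O_i$. Then $\ell_k-\ell_k^{(i)}=\log(dP_\theta/d\bar P^{(i)})(O_i)$ for a mixture $\bar P^{(i)}$ that does not depend on $O_i$. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) gives

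$$
\operatorname{Var}_\theta\ell_k\le\sum_{i=1}^k\mathbb E_\theta\big(\ell_k-\ell_k^{(i)}\big)^2\le k\kappa r^2.
$$

Under the cardinality condition, $\mathbb E_\theta\ell_{2n}\le-\log|V|+2\kappa B\le-2B$. Chebyshev's inequality gives $\mathbb P(\ell_{2n}>-B)\le2\kappa/B$. For any guess $\hat\theta$, conditioning on the data gives $\mathbb P(\hat\theta=\theta,\ \ell_{2n}\le-B)\le e^{-B}\le1/B$. ∎

### B.2 From minimax risk to packings

The next lemma is a form of the Le Cam–Birgé argument.

**Lemma B.2.** *Under Assumption 3.1, there are constants $c_0,C_0>0$ with the following property. If $NR_N\ge C_0$, then for some $r\ge\sqrt{R_N/C_0}$ the set $\Theta$ contains a finite $r$-separated set $V$ with $\operatorname{diam}V\le4r$ and $\log|V|\ge c_0Nr^2$.*

*Proof.* Put $r_0=\sqrt{R_N/C_0}$, so that $Nr_0^2\ge1$, and suppose that no such set exists. For $r\ge r_0$, a maximal $r$-separated subset then splits any subset of $\Theta$ of diameter at most $4r$ into at most $e^{c_0Nr^2}$ pieces of diameter at most $2r$.

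Let $\mathcal V$ be a maximal $r_0$-separated subset of $\Theta$. By repeated splitting, a subset of $\mathcal V$ of diameter at most $2^{j+2}r_0$ has at most

$$
\exp\{c_0Nr_0^2(4^j+\dots+4+1)\}\le\exp\{2c_0Nr_0^24^j\}
$$

points. In particular, bounded subsets of $\mathcal V$ are finite.

Let $\hat\theta$ minimize over $\vartheta\in\mathcal V$ the sample average of $\|O-\vartheta\|^2$ in (G), of $\|\vartheta\|^2-2\vartheta(Y|X)$ in (D), and of $(Y-\vartheta(X))^2$ in (R). Fix $\theta\in\Theta$ and choose $\theta^*\in\mathcal V$ within distance $r_0$ of it.

Suppose that $\rho:=\|\vartheta-\theta\|\ge2r_0$. The difference between the criteria at $\vartheta$ and $\theta^*$ is an average of $N$ independent terms with mean at least $3\rho^2/4$. In (G) these terms are Gaussian with variance $O(\rho^2)$. In (D) and (R) they satisfy Bernstein's moment condition with variance factor $O(\rho^2)$ and scale $O(1)$. Hence $\mathbb P_\theta(\hat\theta=\vartheta)\le e^{-c_1N\rho^2}$ for a constant $c_1>0$.

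Take $c_0=c_1/4$ and sum over the shells $2^jr_0\le\rho<2^{j+1}r_0$. This gives

$$
\mathbb E_\theta\|\hat\theta-\theta\|^2\le r_0^2\Big(4+\sum_{j\ge1}4^{j+1}e^{-c_14^j/2}\Big)=:C_1r_0^2.
$$

With $C_0=2C_1$, we obtain $R_N\le R_N/2$. This is a contradiction, since $0<R_N<\infty$. ∎

In (D) and (R), inequality (7) shows that every $r$-separated set of diameter at most $4r$ satisfies (3) for a fixed $\kappa\ge32$. In (G) this holds with $\kappa=32$ when $r\le1/4$, because $\chi^2=e^{\|\theta-\vartheta\|^2}-1$ and $H^2=2(1-e^{-\|\theta-\vartheta\|^2/8})$.

The restriction $r\le1/4$ in (G) is harmless. We may replace $(n,m,V)$ by $(jn,jm,V/\sqrt j)$ for a large integer $j$. By sufficiency, this preserves the amplification error on $V$, the probability $s$, and the law of $\ell_n$ given $\theta$. It also preserves $nr^2$ and $mr^2$.

Fix a constant $B_0\ge2(2\kappa+1)$, large enough for Lemma D.1. We call a finite $r$-separated set $V\subset\Theta$ *hard* if

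$$
\operatorname{diam}V\le4r,\qquad nr^2\ge B_0,\qquad\log|V|\ge(2\kappa+2)nr^2.
$$

By Lemma B.1, a hard set has $s\le(2\kappa+1)/(nr^2)\le1/2$. Put $A=\lceil(2\kappa+2)/c_0\rceil$.

**Lemma B.3.** *(i) If $nR_{An}\ge C_0B_0$, then $\Theta$ contains a hard set with $r^2\ge R_{An}/C_0$.*

*(ii) Let $\Theta$ be star-shaped, $n\ge2$ and $n(\operatorname{diam}\Theta)^2\ge1$. Then $R_{\lfloor n/2\rfloor}\asymp R_n$, and at least one of the following holds:*

- *$\Theta$ contains a hard set with $r^2\gtrsim R_n$;*
- *$nR_n\lesssim1$, and $\Theta$ contains two points at distance $r=(4\kappa n)^{-1/2}$, for which $s\le3/4$.*

*Proof.* Part (i) is Lemma B.2 with $N=An$. For (ii), put $N=\lfloor n/2\rfloor\ge n/3$, and note that $R_n\le R_N$.

If $nR_N\ge3AC_0B_0$, apply Lemma B.2 and shrink the resulting set toward the center of $\Theta$ by the factor $(3A)^{-1/2}$. The shrunken set is hard, with $r^2\ge R_N/(3AC_0)$.

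Otherwise $nR_N\lesssim1$. The set $\Theta$ contains a segment of length $n^{-1/2}/3$, and hence two points at the stated distance. Pinsker's inequality gives $s\le\frac12(1+\sqrt{\kappa nr^2})=3/4$.

In both cases $r^2\gtrsim R_N$. An estimate at distance less than $r/2$ from $\theta\in V$ identifies it, so $R_n\ge(1-s)r^2/4\gtrsim R_N$. ∎

## C Lower Bounds for Amplification

We use the following consequence of Definition 1.3. If a utility takes values in an interval of length $b$, then the optimal Bayes utilities with $n+m$ and with $n$ observations differ by at most $b\,\Delta(n,m)$. To see this, apply any rule for $n+m$ observations to the enlarged sample.

*Proof of Theorem 3.5.* We keep the notation of Section B.1 and put $L_\theta=\mathbb E_\theta\ell_n$. Let

$$
E_k:=\{H^2(P_\theta,\bar P_k)<r^2/(4\kappa)\}.
$$

By (3) and the triangle inequality, at most one element of $V$ is this close to $\bar P_k$. Therefore $\mathbb P(E_k)\le s$ for $k\le2n$.

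**Step 1: A bounded scoring rule.** Put $W=2+4\sqrt{\kappa B}+\kappa mr^2$ and $h(v)=(1+e^{-v/W})^{-1}$. Then

$$
0<h'\le\tfrac18,\qquad|h''|\le\tfrac12h',\qquad h'(v)\ge\frac1{6W}\quad\text{for }|v|\le W.
$$

For $x>0$, define $\varphi_\theta(x)=x\,h(\log x-L_\theta)$. With $h$ and its derivatives evaluated at $\log x-L_\theta$, we have

$$
\varphi_\theta'=h+h',\qquad\varphi_\theta''=\frac{h'+h''}{x}\ge\frac{h'}{2x}.
$$

An action is a strictly positive probability vector $a$ on $V$, and its utility is

$$
\mathcal U(\theta,a):=\varphi_\theta'(a_\theta)+\sum_{\vartheta\in V}\big[\varphi_\vartheta(a_\vartheta)-a_\vartheta\varphi_\vartheta'(a_\vartheta)\big].
$$

The sum equals $-\sum_\vartheta a_\vartheta h'(\log a_\vartheta-L_\vartheta)$, so $\mathcal U\in[-1/8,9/8]$. By convexity, $\sum_\theta\pi(\theta)\mathcal U(\theta,a)\le\sum_\theta\varphi_\theta(\pi(\theta))$, with equality at $a=\pi$. The optimal Bayes utility from $k$ observations is thus $u_k=\mathbb E\sum_\vartheta\varphi_\vartheta(\pi_k(\vartheta))$, and

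$$
\Delta(n,m)\ge\tfrac45(u_{n+m}-u_n).\tag{11}
$$

**Step 2: The gain from one observation.** Fix $\vartheta\in V$ and $x,\lambda>0$, and put $v=\log x-L_\vartheta$. Since $|h''|\le h'/2$, we have $h'(v+\log z)\ge h'(v)e^{-|\log z|/2}$. Taylor's formula gives

$$
\begin{aligned}
\varphi_\vartheta(x\lambda)-\varphi_\vartheta(x)-x\varphi_\vartheta'(x)(\lambda-1)
&\ge\frac{xh'(v)}2\int_1^\lambda(\lambda-z)\,z^{-1}e^{-|\log z|/2}\,dz\\
&\ge\frac{xh'(v)}4(\sqrt\lambda-1)^2.
\end{aligned}
$$

Indeed, the integral equals $2(\sqrt\lambda-1)^2$ when $\lambda\ge1$, and it is at least $(1-\lambda)^2/2$ when $\lambda<1$.

Given the first $k$ observations, $O_{k+1}$ has law $\bar P_k$. Moreover, $\pi_{k+1}(\vartheta)=\lambda\pi_k(\vartheta)$, where $\lambda=(dP_\vartheta/d\bar P_k)(O_{k+1})$ has conditional mean one. Summing the last display over $\vartheta$ and taking expectations yields

$$
u_{k+1}-u_k\ge\tfrac14\,\mathbb E\big[h'(\ell_k-L_\theta)\,H^2(P_\theta,\bar P_k)\big].
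$$

For $n\le k<n+m$, (10) and Chebyshev's inequality give $\mathbb P(|\ell_k-L_\theta|>W)\le1/8$. If $s\le3/4$, then with probability at least $1/8$ we have $|\ell_k-L_\theta|\le W$ while $E_k$ fails. Hence

$$
u_{k+1}-u_k\ge\frac14\cdot\frac1{6W}\cdot\frac{r^2}{4\kappa}\cdot\frac18=\frac{r^2}{768\kappa W}.
$$

Together with (11), this proves (4).

**Step 3: Detection with high probability.** Put $\Gamma=mr^2/(8\kappa)$. By Markov's inequality, all but a fraction $2s$ of the parameters satisfy $m^{-1}\sum_{k=n}^{n+m-1}\mathbb P_\theta(E_k)\le1/2$. For these parameters, (10) and $\mathrm{KL}\ge H^2$ give $\mathbb E_\theta\ell_{n+m}\ge L_\theta+\Gamma$.

Now use the utility $\mathbf 1\{\log a_\theta\ge L_\theta+\Gamma/2\}$. By Chebyshev's inequality, the action $\pi_{n+m}$ has expected utility at least $1-2s-8\kappa B/\Gamma^2$.

Any randomized action based on $n$ observations satisfies $\mathbb E[a_\theta/\pi_n(\theta)]=1$. Its expected utility is therefore at most

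$$
\mathbb P(\ell_n>L_\theta+\Gamma/4)+\mathbb P\big(a_\theta/\pi_n(\theta)\ge e^{\Gamma/4}\big)\le\frac{16\kappa B}{\Gamma^2}+e^{-\Gamma/4}.
$$

Subtracting and using $e^{-\Gamma/4}\le32/\Gamma^2$ proves (5). ∎

*Proof of Theorem 3.6.* Theorem 3.4, applied with nearly minimax estimators, gives $\Delta(n,m)\lesssim m\sqrt{R_{\lfloor n/2\rfloor}/n}$ for every $\Theta$. Under the conditions of (i), Lemma B.3(ii) replaces $R_{\lfloor n/2\rfloor}$ by $R_n$.

Suppose that $\Theta$ contains a hard set. Then $nr^2\ge1$ and $s\lesssim1/(nr^2)\le n/(m^2r^2)$. Theorem 3.5 gives

$$
\Delta(n,m)\gtrsim\min\Big\{1,\frac{mr}{\sqrt n}\Big\},\qquad1-\Delta(n,m)\lesssim\frac n{m^2r^2}.
$$

By Lemma B.3, this proves the lower bounds in (ii), and those in (i) under the first alternative of that lemma.

Under the second alternative, (4) gives $\Delta(n,m)\gtrsim m/n\gtrsim\tau$. In this case $\tau\lesssim1$, so the bound $1-C\tau^{-2}$ holds trivially for large $C$. ∎

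## D Lower Bound for the Transfer Constant

The quantities $\Lambda_\varepsilon$ and $\mathsf D$ are unchanged when $S$ and $\sigma$ are rescaled together, so we take $\sigma=1$.

Let $\mu$ be a nonzero, finitely supported measure on $S$, and let $|w|\le1$. Write $\phi$ for the standard Gaussian density and define

$$
\mathcal J(\mu,w):=\int(\mu*\phi)(y)\,\|\operatorname{Cov}(w(U),U\mid Y=y)\|^2\,dy,
$$

where the covariance is computed under the prior $P=\mu/\mu(S)$. Apply (9) with $dQ/dP=1+\varepsilon(w-\mathbb E_Pw)/2$. Since $q_1/p_1\le3/2$, we obtain

$$
\mathcal J(\mu,w)\le9\,\mu(S)\,\Lambda_\varepsilon(S,1).\tag{12}
$$

We use Section B in model (G) with $n=2$ and $\Theta=S/\sqrt2$. Two observations are then equivalent to observing a point of $S$ in unit noise. A hard set becomes a $\sqrt B$-separated set $V\subset S$ with $B\ge B_0$.

Draw $\theta$ uniformly from $V$, let $Y=\theta+Z$, and put $\ell=\log\pi(\theta\mid Y)$ and $L_\theta=\mathbb E_\theta\ell$. Lemma B.1 with $\kappa=32$ gives

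$$
\operatorname{Var}_\theta\ell\le32B,\qquad\mathbb P\big(\|\hat\theta-\theta\|<\sqrt B/2\big)\le65/B\tag{13}
$$

for every randomized estimator $\hat\theta$ based on $Y$.

**Lemma D.1.** *If $B_0$ is a sufficiently large universal constant, then $\Lambda_\varepsilon(S,1)\gtrsim\sqrt B$.*

*Proof.* **Step 1: A weighted random code.** On $V$, define

$$
\nu(\vartheta):=\frac{e^{L_\vartheta}}{\mathcal Z},\qquad\mathcal Z:=\sum_{\vartheta\in V}e^{L_\vartheta},\qquad\xi(\vartheta,y):=\frac{\pi(\vartheta\mid y)}{\nu(\vartheta)}.
$$

Fix $J\ge1$. Draw $\theta_0,\dots,\theta_J$ independently from $\nu$, together with independent uniform signs $\zeta_0,\dots,\zeta_J$. Put

$$
\mu:=\frac1{J+1}\sum_{k=0}^J\frac{\mathbf 1_{\{\theta_k\in\,\cdot\,\}}}{|V|\,\nu(\theta_k)},
$$

so that $\mathbb E\mu(S)=1$. At each atom $u$, let $w(u)$ be the average of the signs $\zeta_k$ with $\theta_k=u$.

Let $p$ be the density of $Y$, and write $\xi_k=\xi(\theta_k,y)$, $\omega_k=\xi_k/\sum_i\xi_i$ and $\bar\theta=\sum_k\omega_k\theta_k$. Then

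$$
(\mu*\phi)(y)=\frac{p(y)}{J+1}\sum_k\xi_k,\qquad
\operatorname{Cov}(w(U),U\mid Y=y)=\sum_k\zeta_k\omega_k(\theta_k-\bar\theta).
$$

Averaging over the signs and using exchangeability gives

$$
\mathbb E\mathcal J(\mu,w)=\int p(y)\,\mathbb E\big[\xi_0\,\omega_0\|\theta_0-\bar\theta\|^2\big]\,dy.
$$

The factor $\xi_0$ changes the law of $(\theta_0,y)$ into that of $(\theta,Y)$. From now on, therefore, $\xi_0=\xi(\theta,Y)$ and $\xi_k=\xi(\theta_k,Y)$ for $k\ge1$, where $\theta_1,\theta_2,\dots$ are independent of $(\theta,Y)$. Define

$$
T_J:=\frac1{\xi_0}\sum_{k=1}^J\xi_k,\qquad
\hat\theta_J:=\frac{\sum_{k=1}^J\xi_k\theta_k}{\sum_{k=1}^J\xi_k},\qquad
\Psi(T):=\frac{T^2}{(1+T)^3}\le1.
$$

We have $\theta-\bar\theta=(1-\omega_0)(\theta-\hat\theta_J)$ and $\omega_0(1-\omega_0)^2=\Psi(T_J)$. For fixed $J$, the vector $\hat\theta_J$ is a randomized estimator based on $Y$. Thus (12) and (13) give

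$$
9\Lambda_\varepsilon(S,1)\ge\mathbb E\big[\Psi(T_J)\|\theta-\hat\theta_J\|^2\big]\ge\frac B4\Big(\mathbb E\Psi(T_J)-\frac{65}B\Big).\tag{14}
$$

**Step 2: Choosing the size of the code.** Given $Y$, the distribution function of $\xi_0$ is

$$
F_Y(x)=\sum_\vartheta\nu(\vartheta)\,\xi(\vartheta,Y)\,\mathbf 1\{\xi(\vartheta,Y)\le x\}\le x.
$$

Consider the event

$$
\mathcal E:=\{\xi_0\ge1/4\}\cap\{F_Y(\xi_0)\ge1/4\}\cap\{|\ell-L_\theta|\le12\sqrt B\}.
$$

Each condition fails with probability at most $1/4$. The first bound follows from $F_Y(x)\le x$, the second holds for any distribution function, and the third follows from (13). Hence $\mathbb P(\mathcal E)\ge1/4$.

On $\mathcal E$, let $J_*\ge1$ be the power of two in $[4\xi_0,8\xi_0)$. Our choice of $\nu$ gives $\xi_0=\mathcal Ze^{\ell-L_\theta}$. It follows that $J_*$ belongs to a deterministic set $\mathcal S$ of at most $37\sqrt B$ positive integers.

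Condition on a value of $(\theta,Y)$ in $\mathcal E$, and put $\widetilde T=\sum_{k=1}^{J_*}\min\{\xi_k/\xi_0,1\}\le T_{J_*}$. Its mean is at least $J_*F_Y(\xi_0)/\xi_0\ge1$, and its variance is at most its mean. The Paley–Zygmund inequality shows that $\widetilde T\ge1/2$ with conditional probability at least $1/8$.

On the other hand, $T_{J_*}$ has conditional mean $J_*/\xi_0<8$, so it exceeds $128$ with conditional probability at most $1/16$. Since $\Psi\ge1/132$ on $[1/2,128]$, we conclude that

$$
\sum_{J\in\mathcal S}\mathbb E\Psi(T_J)\ge\frac14\cdot\frac1{16}\cdot\frac1{132}.
$$

Some fixed $J\in\mathcal S$ therefore satisfies $\mathbb E\Psi(T_J)\gtrsim B^{-1/2}$. For large $B_0$, this dominates the term $65/B$ in (14). ∎

*Proof of Theorem 3.3.* A Bayes risk is at most the minimax risk, so Theorem 3.2 gives the upper bound in (ii). With $\sigma=1$ and $\Theta=S/\sqrt2$, we have

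$$
R_1=\mathsf D(S,\sqrt2),\qquad2R_2=\mathsf D(S,1),\qquad2AR_{2A}=\mathsf D(S,1/\sqrt A).
$$

Lemma B.3(i) and Lemma D.1 give the lower bound in (ii).

For (i), the condition $\operatorname{diam}S\ge1$ is the hypothesis of Lemma B.3(ii) with $n=2$. That lemma gives $R_1\asymp R_2$, which proves the upper bound. Under its first alternative, Lemma D.1 proves the lower bound.

Under its second alternative, $\mathsf D(S,1)\lesssim1$ and $S$ contains two points at distance $\sqrt2/16$. Let $\mu$ be uniform on these points, and let $w$ take the values $\pm1$ on them. By translation and rotation invariance, $\mathcal J(\mu,w)$ is a positive number that does not depend on $d$. Inequality (12) gives $\Lambda_\varepsilon(S,1)\gtrsim1\gtrsim\sqrt{\mathsf D(S,1)}$. ∎
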